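# Decomposable log-linear models for non-commuting events

Claude

*Autonomous unpublished manuscript*

## Abstract

Eriksen (2005) showed that a distribution in a decomposable log-linear model is recovered from its marginal probabilities by a product formula. We remove the assumption that the events commute, and we prove a converse. Let $L$ be any real space of Hermitian matrices containing the identity. The states $e^H/\operatorname{tr}e^H$, $H\in L$, are rational functions of the expectations of $L$ if and only if $L$ is a union of unitary conjugates of one commutative model built from successive multinomial experiments. The product formula then holds on the closure of the model.

We also determine where non-commutativity can occur. The separators can be chosen to commute with the whole model, which splits into mutually commuting blocks of two kinds. For hierarchical models with classical and quantum variables, a rational formula exists exactly when the generating class is decomposable and no quantum variable belongs to two generators.

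**Key words:** decomposable model, log-linear model, exact inference, quantum exponential family, maximum entropy, rational estimator.

## 1 Introduction

This paper asks when a log-linear model can be reconstructed from its marginals by a rational formula, if the underlying events are not required to commute.

For decomposable contingency table models such a formula goes back to Haberman (1970); see Lauritzen (1996). Eriksen (2005, theorem 3.2) freed it from coordinates. If a family $\mathcal A$ of events is decomposable with separators $s_i$, then every distribution in the model satisfies
$$P(c)=\prod_{a\in\mathcal A}P(a)^c\Big/\prod_{i:\,P(s_i)>0}P(s_i)^c, \tag{1}$$
where $P(a)^c$ is $P(a)$ if the atom $c$ lies in $a$, and is $1$ otherwise. His condition is sufficient, and necessity is not discussed.

Rational estimators have since been studied in algebraic statistics. Huh (2014) and Duarte *et al.* (2021), building on Kapranov (1991), showed that they are products of powers of linear forms. Classifications were given for graphical models by Geiger *et al.* (2006), for two-parameter models by Graf von Bothmer *et al.* (2010), and for incomplete two-way tables by Coons and Sullivant (2021). Davies *et al.* (2023) construct examples from successive multinomial experiments. The polytopes of our commutative models are those of Nakajima (1986).

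For non-commuting statistics, Pavlov *et al.* (2023) study the polynomial relations on the model. Pavlov (2023) computes the dimension of its Zariski closure, which gives a condition for the model to be semialgebraic. Lauritzen and Zwiernik (2026) decide when the logarithmic junction tree formula reconstructs a state from given quantum marginals. Their question concerns individual marginals, whereas ours concerns a formula valid throughout a model. Closed forms are known in special cases, notably for free fermions (Peschel 2003).

Our main result, theorem 3.1, characterizes all finite-dimensional models with a rational reconstruction and extends (1) to them. Theorem 3.2 shows that their separators are necessarily classical, in the spirit of the structure theorem of Hayden *et al.* (2004) for quantum Markov states. The proofs need the commutative case in every dimension. We know of no published proof of that case, so one is included in appendix B.

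## 2 Preliminaries and notation

We begin with a non-commutative version of context specific independence.

**Example 2.1.** Let $A$ be a binary variable with events $a^-,a^+$, and let $B$ and $C$ be qubits. Let $L$ be spanned by the operators
$$a^-\otimes W,\qquad a^+\otimes X\otimes 1,\qquad a^+\otimes 1\otimes Y,$$
with $W,X,Y$ Hermitian. A state $\rho$ proportional to $e^H$, $H\in L$, makes $B$ and $C$ independent in the context $a^+$:
$$\rho=a^-\otimes\rho^-_{BC}+a^+\otimes\frac{\rho^+_B\otimes\rho^+_C}{\rho(a^+)}.$$
Here $\rho^-_{BC}$, $\rho^+_B$ and $\rho^+_C$ are the unnormalized marginals in the two contexts. In their eigenbases this is formula (1). The bases depend on $\rho$, but the separator $a^+$ does not. ■

**Definition 2.1.** We work on a complex Hilbert space of finite dimension $D$. An **event** is an orthogonal projection. A **state** is a positive semidefinite operator $\rho$ of trace one, and we write $\rho(a)=\operatorname{tr}\rho a$.

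Throughout, $L$ is a real space of Hermitian operators containing $1$, for instance the span of $1$ and a family of events. The **log-linear model** is
$$M(L)=\{e^H/\operatorname{tr}e^H \mid H\in L\},$$
and $\overline M(L)$ is its closure.

Let $\Pi$ be the orthogonal projection onto $L$ for the inner product $\operatorname{tr}HK$. Knowing $\Pi\rho$ is the same as knowing $\rho(a)$ for all $a\in L$. We call $L$ **rational** if there is a rational map $R$ with $\rho=R(\Pi\rho)$ on a dense open subset of $M(L)$. □

Ordinary log-linear models are the case of diagonal $L$.

### 2.1 Sections

The moving eigenbases of example 2.1 are formalized as follows. The terminology is borrowed from polar representations (Dadok 1985).

**Definition 2.2.** A commutative subspace $T$ of a space of Hermitian operators is a **section** if the space is the union of those unitary conjugates $uTu^*$ that it contains. The **atoms** of $T$ are the projections onto its joint eigenspaces. □

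The next two propositions are proved in appendix A.

**Proposition 2.1.** *If $L$ is rational, it has a section spanned by operators with integer eigenvalues.*

**Proposition 2.2.** *Let $T$ be a section of $L$ with atoms $c_1,\dots,c_N$. Then $\sum_i c_iKc_i\in T$ for all $K\in L$, and $\Pi c_i\in T$ for all $i$. Any two sections of $L$ are unitarily conjugate.*

## 3 Decomposable models

Commuting Hermitian operators have a joint distribution in every state, so we may treat them as random variables.

**Definition 3.1.** A **factor** $f$ is a set of at least two commuting non-zero Hermitian operators with non-negative integer eigenvalues, called **cells**. Their sum is the **separator** of $f$.

Let $f_1,\dots,f_k$ be factors whose cells all commute, with separators $s_1,\dots,s_k$. The sequence is **perfect** if for each $i$:

- $s_i$ is a linear combination of $1$ and the cells of $f_1,\dots,f_{i-1}$;
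- in the uniform state $1/D$, the conditional distribution of $f_i$ given the earlier cells is multinomial with size $s_i$ and fixed positive probabilities $\pi_a$, $a\in f_i$.

Necessarily $\pi_a=\operatorname{tr}a/\operatorname{tr}s_i$. The span of $1$ and the cells of a perfect sequence is a **tower**.

We call $L$ **decomposable** if it has a section which is a tower. □

**Example 3.1.** Take a decomposable paving in the sense of Eriksen, with its atoms as outcomes, and omit factors consisting of one event. The uniform distribution belongs to the model. By his lemma B.1, his perfect sequence is therefore perfect in our sense, and all its cells are events. ■

**Example 3.2.** On the fermionic Fock space $\bigoplus_p\bigwedge^p\mathbb C^r$, let $n_u$ be the event that the mode $u\in\mathbb C^r$ is occupied. Let $L$ be spanned by $1$ and all $n_u$. Every element of $L$ lies in the span of $1,n_{u_1},\dots,n_{u_r}$ for some orthonormal basis $(u_j)$. The factors $\{n_{u_j},1-n_{u_j}\}$ form a perfect sequence, so $L$ is decomposable.

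Now tensor the $p$th summand with $(\mathbb C^2)^{\otimes p}$, and add to $L$ the three components of the total spin. The model remains decomposable. The new factor counts the up and down spins along some axis. Its separator is the particle number $\sum_j n_{u_j}$, which is not an event. ■

For a cell or separator $a$ and a number $\lambda>0$ we put $\lambda^a=e^{a\log\lambda}$, and we let $0^a$ be the projection onto $\ker a$. We also write $\bar\rho(a)=\rho(a)/\operatorname{tr}a$. The main theorem is proved in appendix C.

**Theorem 3.1.** *A real space $L$ of Hermitian matrices containing $1$ is rational if and only if it is decomposable.*

*In that case, let $\rho\in\overline M(L)$. Choose any section containing $\Pi\rho$ and a perfect sequence $(f_1,\dots,f_k)$ spanning it together with $1$. With $I=\{i\mid\rho(s_i)>0\}$,*
$$\rho=\frac1D\prod_{i\in I}\frac{\prod_{a\in f_i}\bar\rho(a)^a}{\bar\rho(s_i)^{s_i}}. \tag{2}$$

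In example 3.1 each atom has uniform probability $1/D=\prod_a\pi_a^a$. The traces therefore cancel, and (2) becomes (1).

Having a section is not enough. The span of $1$ and the three spin-one matrices has a section with eigenvalues $-1,0,1$ of equal multiplicity. These multiplicities are not binomial, so the model is not rational.

Definition 3.1 appears to let every part of the tower move with $\rho$. The next theorem shows that much of it is fixed. The remaining results of this section are proved in appendix D.

**Theorem 3.2.** *Let $L$ be decomposable. The perfect sequence can be chosen, and its factors divided into blocks, so that:*

1. *each block is a single factor, or a family of two-cell factors with a common separator;*
2. *every separator commutes with all of $L$;*
3. *$L=\mathbb R1+L_1+\dots+L_q$, where $L_j$ commutes with $L_l$ for $j\ne l$, and the span of the cells of block $j$ is a section of $L_j$.*

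The two kinds of block occur in examples 2.1 and 3.2. If block $j$ is a single factor of events, then $L_j$ is closed under squaring, so it is a Jordan algebra.

When all cells are events, as in (1), the existence of a section reduces to an algebraic identity.

**Theorem 3.3.** *The following are equivalent.*

1. *$L$ has a section spanned by $1$ and a perfect sequence of events.*
2. *$[L,[L,L]]\subseteq L$, and some maximal commutative subspace of $L$ is spanned by $1$ and a perfect sequence of events.*

Finally we consider hierarchical models on $\bigotimes_v\mathbb C^{d_v}$, with all $d_v\ge2$. A variable $v$ is *classical* if only its diagonal observables are allowed, and *quantum* if all are. A generating class is a family of pairwise incomparable sets covering the variables. The space $L$ is spanned by the allowed observables on these sets.

**Corollary 3.1.** *Such a model is rational if and only if the generating class is decomposable and no quantum variable belongs to two of its members.*

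## 4 Inference for decomposable models

Let the data be summarized by a state $\tau$. We write $S(\tau)=-\operatorname{tr}\tau\log\tau$ for the entropy and $K(\tau\Vert\rho)=\operatorname{tr}\tau(\log\tau-\log\rho)$ for the relative entropy. The following is proved in appendix C.

**Theorem 4.1.** *Let $L$ be decomposable and let $\tau$ be any state. Define $\hat\rho$ by the right hand side of (2), with $\tau$ in place of $\rho$. Then $\hat\rho$ is*

- *the unique element of $\overline M(L)$ with $\Pi\hat\rho=\Pi\tau$;*
- *the unique maximizer of $S$ among states with these expectations;*
- *the unique minimizer of $K(\tau\Vert\cdot)$ over $\overline M(L)$.*

For diagonal $L$ and an empirical distribution $\tau$, this is the maximum likelihood estimate of Eriksen's theorem 4.1.

**Example 4.1.** In the first model of example 3.2, choose the basis $(u_j)$ to diagonalize the Hermitian form $u\mapsto\tau(n_u)$, and put $\theta_j=\tau(n_{u_j})$. Then (2) gives the known free fermion formula
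$$\hat\rho=\prod_j\theta_j^{\,n_{u_j}}(1-\theta_j)^{1-n_{u_j}}.\qquad ■$$

## 5 Concluding remarks

Within finite-dimensional log-linear models, (2) accounts for every rational reconstruction. Non-commutativity is allowed inside a block, but blocks can be joined only through classical separators.

We have not listed the blocks up to unitary equivalence. Nor have we treated models $\exp(H_0+L)$ with an offset $H_0\notin L$.

## A Properties of sections

We use Rellich's theorem (Kato 1995, section II.6): a real analytic family of Hermitian matrices over $\mathbb R$ has real analytic eigenvalues and a real analytic orthonormal eigenbasis.

We also use that $H\mapsto\Pi e^H$ is a local diffeomorphism of $L$, being the gradient of $\operatorname{tr}e^H$, whose Hessian is positive definite. By homogeneity, $L$ is rational exactly when $e^H$ is a rational function of $\Pi e^H$.

### A.1 Proof of proposition 2.1

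The use of integer relations among eigenvalues follows Pavlov *et al.* (2023).

The real Zariski closure $X$ of $\exp L$ is irreducible, and by rationality it has dimension $\dim L$. Choose an open ball in $L$ on which the number $N$ of distinct eigenvalues is maximal. On this ball $H=\sum_i\lambda_i(H)c_i(H)$ with analytic eigenvalues and eigenprojections. Let $\Gamma\subseteq\mathbb R^N$ be cut out by the integer linear relations that $\lambda(H)$ satisfies identically.

Outside countably many proper analytic subsets, $\lambda(H)$ satisfies no further integer relation and $e^H$ is a non-singular point of $X$. Fix such an $H$.

A polynomial vanishing on $X$, evaluated at $\exp\sum_i\gamma_ic_i(H)$, is a finite sum $\sum_\nu\kappa_\nu e^{\nu\cdot\gamma}$ with integer vectors $\nu$. This sum vanishes on $\mathbb R\lambda(H)$. Two integer vectors that agree on $\lambda(H)$ agree on $\Gamma$, so by linear independence of exponentials the sum vanishes on $\Gamma$.

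Near $e^H$ the sets $X$ and $\exp L$ coincide. Hence
$$T_H=\Big\{\sum_i\gamma_ic_i(H)\Bigm|\gamma\in\Gamma\Big\}\subseteq L,$$
and by continuity this holds on the whole ball.

Given $K\in L$, apply Rellich's theorem along the line from $H$ to $K$. The conditions $\lambda\in\Gamma$ and $\sum_i\gamma_ic_i\in L$ persist by analyticity, and the ranks of the $c_i$ are constant. So $K$ lies in a conjugate of $T_H$ inside $L$. Finally, $\Gamma$ has an integer basis. □

### A.2 Proof of proposition 2.2

Let $\Gamma\subseteq\mathbb R^N$ be the space of eigenvalue vectors of $T$. Call $H=\sum_i\lambda_ic_i\in T$ **regular** if the $\lambda_i$ are distinct and $\lambda$ lies in no coordinate permutation of $\Gamma$ other than $\Gamma$ itself. Regular elements are dense in $T$.

Let $H'\in L$ be close to a regular $H$. It lies in a conjugate of $T$, so it has exactly $N$ distinct eigenvalues. Its eigenvalue vector lies in a permuted copy of $\Gamma$, which by regularity is $\Gamma$. Thus
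$$H'=\sum_i\lambda_i(H')c_i(H'),\qquad\lambda(H')\in\Gamma,\qquad\sum_i\gamma_ic_i(H')\in L\quad(\gamma\in\Gamma). \tag{3}$$

Along $H+tK$ no eigenvalue splits, so first order perturbation gives $c_iKc_i=\lambda_i'(0)c_i$. Since $\lambda'(0)\in\Gamma$, we get $\sum_ic_iKc_i\in T$. If $K\perp T$, this sum is also orthogonal to $T$ and so vanishes. Hence $c_i\perp L\cap T^\perp$, that is, $\Pi c_i\in T$.

In particular, every element of $L$ commuting with $H$ lies in $T$. So any other section has a conjugate inside $T$, namely one containing $H$. By symmetry the two sections have the same dimension, and so they are conjugate. □

**Lemma A.1.** *Let $H(t)$, $t\in\mathbb R$, be an analytic curve in $L$ with $H(0)\in T$ regular. Then $H(t)=u_tY(t)u_t^*$, where $u_t$ is unitary, $u_tTu_t^*\subseteq L$, and $Y(t)\in T$ is continuous with $Y(0)=H(0)$. Moreover $u_t$ commutes with every element of $T$ that commutes with the whole curve.*

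*Proof.* Continue (3) along the curve by Rellich's theorem, and choose $u_t$ with $u_tc_iu_t^*=c_i(t)$.

Suppose $\sum_i\gamma_ic_i\in T$ commutes with the curve. For small $t$ it equals $\sum_i\gamma_i(t)c_i(t)$, by proposition 2.2. The $\gamma_i(t)$ are continuous and lie in a fixed finite spectrum, so they are constant. The identity extends to all $t$ by analyticity. □

## B The commutative case

Let $\Lambda$ be a lattice of rank $d+1$, let $V=\Lambda\otimes\mathbb R$, and let $n\in\Lambda^*$. Let $\Omega\subset\Lambda$ be a finite set spanning $V$ on which $n=1$. On the torus $\mathbb T=\operatorname{Hom}(\Lambda,\mathbb C^*)$ consider
$$Z=\sum_{\omega\in\Omega}w_\omega x^\omega,\qquad m(x)=\sum_{\omega\in\Omega}w_\omega x^\omega\,\omega,\qquad w_\omega>0.$$
The map $m$ is a diffeomorphism from the positive part of $\mathbb T$ onto the interior of $\operatorname{cone}\Omega$ (Birch's theorem). We call $Z$ **birational** if $m$ is birational.

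For a linear form $\mu$, put $D_\mu x^\omega=\mu(\omega)x^\omega$ and $Z_\mu=D_\mu Z=\mu(m(x))$.

A **prime** is an irreducible Laurent polynomial, taken up to scalar and monomial factors. For a prime $h$, let $\operatorname{dir}h$ be the span of the differences of its exponents. Note that $h\mid D_\mu h$ exactly when $\mu$ vanishes on $\operatorname{dir}h$.

We call $Z$ a **tower** if $\Lambda^*$ has a basis $n,t_1,\dots,t_d$ with the following property. Under the distribution proportional to $w$, each $t_k$ given its predecessors is binomial, with a fixed probability $\pi_k\in(0,1)$ and a non-zero size $s_k\in\langle n,t_1,\dots,t_{k-1}\rangle_{\mathbb Z}$. Put $t_k'=s_k-t_k$. Since a multinomial splits into binomials, this agrees with definition 3.1.

**Theorem B.1.** *If $Z$ is birational, then it is a tower.*

### B.1 Horn forms

Formula (4) below is the form that the theorem of Kapranov (1991) and Huh (2014) takes in this setting.

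**Lemma B.1.** *Let $Z$ be birational. There is a unique finite set $B\subset\Lambda^*$ of non-zero, pairwise non-proportional **Horn forms** such that the inverse of $m$ is*
$$x^v=c^v\prod_{b\in B}(\pm b(m))^{b(v)},\qquad v\in\Lambda. \tag{4}$$
*Here $c$ is a positive point of $\mathbb T$ and each $\pm b$ is positive on the interior of the cone. We call $b$ positive or negative accordingly. We have $\sum_Bb=n$, and each positive form defines a facet.*

*Let $\Phi$ be a proper face of $\Omega$, let $I$ be the set of Horn forms vanishing on it, and put $\sigma=\sum_Ib$. Then $\sigma\ge1$ on $\Omega\setminus\Phi$, and:*

1. *The face polynomial $\sum_\Phi w_\omega x^\omega$ is birational on $\Lambda\cap\operatorname{span}\Phi$. Its Horn forms arise by restricting $B$, adding up proportional forms and dropping zeros.*
2. *Let $m_0$ be in the relative interior of $\operatorname{cone}\Phi$, and let $x_0$ be the value at $m_0$ of (4) with the forms in $I$ omitted. The **link** $G(\xi)=\sum_{\sigma(\omega)=1}w_\omega x_0^\omega\xi^\omega$ is birational on $\Lambda/(\Lambda\cap\operatorname{span}\Phi)$, with $\sigma$ in the role of $n$ and with Horn forms $I$.*

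*Proof.* The derivative of $\log x(m)$ is symmetric, being the inverse of a Hessian. Suppose $x^v$ has order $b(v)$ along an irreducible hypersurface $q=0$, with $b\ne0$. The polar part $b\otimes dq/q$ is then symmetric, so $dq$ is proportional to $b$ on the hypersurface. By homogeneity the hypersurface is $b=0$. This gives (4), and homogeneity also gives $\sum b=n$.

No such hyperplane meets the interior of the cone, where $x$ is finite and non-zero. For positive $b$, evaluate $m=\sum w_\omega x^\omega\omega$ at a general point of $b=0$. This shows that the hyperplane is spanned by points of $\Omega$.

Now put $m=m_0+\varepsilon m_1$ with $m_1$ interior. Then $x^\omega=\varepsilon^{\sigma(\omega)}\big(x_0^\omega\xi(m_1)^\omega+O(\varepsilon)\big)$, where $\xi$ is the product over $I$ in (4). For $\omega\notin\Phi$ we have $x^\omega=O(\varepsilon)$, so $\sigma(\omega)\ge1$.

In $m=\sum w_\omega x^\omega\omega$, the constant term shows that $m_0\mapsto x_0$ is a rational right inverse of the mean map of the face. The coefficient of $\varepsilon$, modulo $\operatorname{span}\Phi$, shows the same for $\xi$ and $G$. □

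Let $\mathcal R=\{u\in\mathbb R^B\mid\sum u_bb=0\}$. On $\mathcal R$ define the symmetric form
$$\mathsf M_m(u,u')=\sum_bb(m)u_bu_b'.$$
For a prime $h$ dividing some $Z_b$, put $e(h)=(\operatorname{ord}_hZ_b)_{b\in B}$.

**Lemma B.2.** *The vectors $e(h)$ are primitive and form a basis of $\mathcal R$. Up to a constant, $\det\mathsf M_m$ is a product of Horn forms.*

*Proof.* By (4), $m$ maps $\{x\mid\text{all }Z_b\ne0\}$ isomorphically onto $\{m\mid\text{all }b(m)\ne0\}$. Modulo constants, the unit group of this variety therefore has two bases. One is $B$. The other consists of $d+1$ monomials and the primes $h$. So the $e(h)$ are $|B|-d-1$ columns of a unimodular matrix. Taking $\operatorname{ord}_h$ in (4) shows that they lie in $\mathcal R$.

Suppose all $b(m)\ne0$, and give $\mathbb C^B$ the diagonal form with entries $b(m)$. The orthogonal complement of $\mathcal R$ consists of the vectors $(b(v)/b(m))_b$. On it the form is $\sum_bb\otimes b/b(m)$, which is the derivative of $\log x(m)$ and so is non-degenerate. Hence $\mathsf M_m$ is non-degenerate, and $\det\mathsf M$ vanishes only on the hyperplanes $b=0$. □

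### B.2 Towers

For a tower, estimating each binomial probability by $t_k(m)/s_k(m)$ inverts $m$. So a tower is birational, and its Horn forms arise from $n$ and all $t_k,t_k',-s_k$ by adding up proportional forms.

Each size can be written as
$$s_k=\alpha_kn+\sum_{l<k}(\alpha_{kl}t_l+\alpha_{kl}'t_l'),\qquad\alpha_{kl}\alpha'_{kl}=0,\quad\alpha_k=\min_\Omega s_k, \tag{5}$$
with non-negative integer coefficients. To see this, remove the last variable $t_l$ by subtracting a multiple of $t_l$ or of $t_l'$. The remainder is the minimum over $t_l$, so it is again non-negative, and we can repeat.

Define, by downward recursion,
$$h_k=(1-\pi_k)\prod_{j>k}h_j^{\alpha'_{jk}}+\pi_kx_k\prod_{j>k}h_j^{\alpha_{jk}}.$$
In $Z$, summing over $t_k,\dots,t_d$ with the earlier variables fixed produces the factor $h_k^{s_k}$. Up to a scalar and a monomial, $Z=\prod_kh_k^{\alpha_k}$.

Each $h_k$ is prime, being linear in $x_k$ with coprime coefficients. It is itself a tower, and $\operatorname{dir}h_k$ is a coordinate subspace with first index $k$. We have shown:

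**Lemma B.3.** *The primes dividing a tower are towers on their own lattices. Distinct primes among them have distinct spaces $\operatorname{dir}h$.*

A **terminal relation** is an identity $Z_\mu=cx^vZ_{\mu'}$ with $v\in\Lambda$, $n(v)=0$, $\mu(v)=1$, $\mu'(v)=-1$ and $c\ne0$.

**Lemma B.4.** *Given a terminal relation, $\mu$ and $\mu'$ take non-negative integer values on $\Omega$. The polynomial $Z$ arises from the face $\mu=0$ by one binomial step in direction $v$, of size $\mu+\mu'$.*

*Proof.* Comparing coefficients gives $\mu(\omega+v)w_{\omega+v}=c\mu'(\omega)w_\omega$. So $\mu(\omega)=0$ at the first point $\omega$ of $\Omega$ on any line in direction $v$, and $w_{\omega+jv}=w_\omega c^j\binom{\mu'(\omega)}j$. Since $\Omega$ is finite, $\mu'(\omega)$ is a non-negative integer. Since $\Omega$ spans $V$, we have $c>0$. □

### B.3 Proof of theorem B.1

The case $d=0$ is trivial. For $d=1$, the degree of $m$ is the number of distinct non-zero roots of $Z$, so $Z$ is a power of a binomial up to a monomial.

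Let $d\ge2$. By induction, all proper faces and all links are towers. By lemma B.4 it suffices to find a terminal relation.

Call a prime $h$ **special** if $h\mid Z_\mu$ for some rational form $\mu$ which vanishes on $\operatorname{dir}h$ and is not proportional to $n$. The proof has three steps.

**Step 1. If a special prime exists, there is a terminal relation.**

Grade $Z=\sum_kZ^{(k)}$ by $\mu$. A special $h$ is homogeneous for this grading and divides $\sum_kkZ^{(k)}$. So it divides every $Z^{(k)}$ with $k\ne0$. One of these is a proper face polynomial, and hence $h$ is a tower by lemma B.3. We normalize $h$ to have positive coefficients and $n$-degree one.

Let $\bar{\mathbb T}$ be the quotient of $\mathbb T$ by the one-parameter group $n$. By Huh (2013, theorem 1), a general monomial on a smooth closed $d$-dimensional subvariety of a torus has $(-1)^d\chi$ critical points, where $\chi$ is the Euler characteristic. Applied to $\{Z=1\}$, this gives
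$$\deg m=(-1)^d\chi(\bar{\mathbb T}\setminus\{Z=0\}).$$
On $\{h=0\}$ we have $Z=Z^{(0)}$. So the one-parameter group $\mu$ acts on $\{h=0,\,Z\ne0\}$ without fixed points, and this set has $\chi=0$. Thus replacing $Z$ by $Zh$ does not change $\chi$.

Choose a special $h$ with $\dim\operatorname{dir}h$ minimal. With a new variable $z$, put $Y=zh$ and $\hat Z=Z+Y$. Project the complement of $\{\hat Z=0\}$ to $\bar{\mathbb T}$. The fibres have $\chi=-1$ where $Zh\ne0$, and $\chi=0$ elsewhere. So $\hat Z$ is birational. The support $\Psi$ of $Y$ is one of its faces.

Consider the Horn forms $b$ of $\hat Z$ for which $Z_b\ne0$ and $Y_b\ne0$. Divide them into classes by the value of the rational function $Z_b/Y_b$. Each class has two properties.

- Its sum is zero. Indeed, its indicator is $e(q)$, where $q$ is the prime factor of $Z_b+Y_b$ that involves $z$.
- Restriction to $\Psi$ is injective on its span. Indeed, on that span $Y_\mu=0$ forces $Z_\mu=0$.

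Let $t,t'$ be the cells of the last step of the tower $Y$, and let $v$ be its direction. They are the only Horn forms of $Y$ that are non-zero on $v$, and $Y_t=cx^vY_{t'}$.

By lemma B.1, some Horn form $b$ of $\hat Z$ restricts to a multiple of $t$. Its class contains another form $b'$ with $b'(v)\ne0$. Let $\lambda$ be the restriction of $b'$ to $\Psi$. If $\lambda$ is proportional to $t'$, then $Z_b/Z_{b'}=Y_b/Y_{b'}$ gives a terminal relation after scaling the forms.

Suppose not. Then $\lambda$ is proportional to no Horn form of $Y$, so it cancels on restriction. Hence a form $b''$ in a different class also restricts to a multiple of $\lambda$.

The inverse mean map of $Y$ carries the hyperplane $\lambda=0$ to a hypersurface defined by a prime $h_1$ with $\operatorname{dir}h_1\subseteq\operatorname{dir}h$. This prime divides $Y_\mu$ exactly when $\mu|_\Psi$ is a multiple of $\lambda$. In particular $h_1\ne h$.

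Since $h_1\nmid Y_b$, the identity $Z_{b'}Y_b=Z_bY_{b'}$ gives $h_1\mid Z_{b'}$. Using another member of the class of $b''$, we similarly get $h_1\mid Z_{b''}$. So $h_1\mid Z_\mu$ for a non-zero rational combination $\mu$ of $b'$ and $b''$ that vanishes on $\Psi$. This $\mu$ is non-zero on $V$, since the exponent of $z$ does not vanish on $\Psi$.

If $\mu|_V$ is proportional to $n$, then $h_1\mid Z$. Otherwise the group $\mu$ acts without fixed points on $\{h_1=0,\,Zh\ne0\}$. In both cases $h_1$ is special, and $Zhh_1$ is birational after normalizing its degree.

Minimality gives $\operatorname{dir}h_1=\operatorname{dir}h$. Maximize a form that vanishes on this space and is not proportional to $n$. This gives a proper face polynomial of $Zhh_1$ divisible by $hh_1$. It is a tower by induction, which contradicts lemma B.3.

**Step 2. If no prime is special, then no negative form vanishes at a point of $\Omega$.**

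Suppose otherwise, and let $\Phi$ be a maximal face on which a negative form vanishes. Use the notation $I,\sigma,m_0,G$ of lemma B.1. The link $G$ has a negative form, and by maximality none of its negative forms vanishes anywhere on its support.

*The link polynomials $G_b$ are squarefree.* Call $h$ local if $e(h)$ is supported in $I$.

Let $h$ be local and let $e_b(h),e_{b'}(h)>0$. As $h$ is not special, neither $b$ nor $b'$ vanishes on $\operatorname{dir}h$. Comparing orders in $D_bZ_{b'}=D_{b'}Z_b$ gives $e_b(h)=e_{b'}(h)$. So $e(h)$ is the indicator of a set $J\subseteq I$. This set has sum zero and contains every Horn form in its span.

In the mean space of $G$, the order of vanishing along $\{b=0,\ b\in J\}$ is zero on all monomials $\xi^v$, by (4). It is therefore non-negative on Laurent polynomials. Hence $e(h)$ is a non-negative combination of the vectors $e(h')$ belonging to $G$.

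Conversely, the lowest $\sigma$-homogeneous part of $Z_b(x_0\xi)$ is $G_b$ for $b\in I$, and is a non-zero constant for $b\notin I$. Factoring shows that each $e(h')$ is a non-negative combination of local vectors $e(h)$. By independence and primitivity, each $e(h')$ equals a local $e(h)$. In particular, every $G_b$ is squarefree.

*The link is a product of simplices.* Apply (5) to the tower $G$. If $\alpha_k=0$, then $s_k$ vanishes somewhere, so no negative form is proportional to it. Hence $s_k$ equals an earlier cell $t_l$ or $t'_l$, and no other size is proportional to that cell. Such a step only splits the cell, and we may move it directly after step $l$.

Thus $G$ is a sequence of multinomial factors with strictly positive sizes, whose cells are the positive forms. Suppose one of these sizes, $s_k$, is not constant. By (5), some cell $b$ of an earlier factor has $s_k\ge2$ wherever $b>0$. Then $h_k^2\mid G_b$, which is excluded.

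So all these sizes are multiples of $\sigma$, and so is the negative form. Then $G$ itself is squarefree, and all sizes equal $\sigma$. We conclude that
$$I=B_1\cup\dots\cup B_k\cup\{\nu\},\qquad\sum_{b\in B_j}b=\sigma,\qquad\nu=-(k-1)\sigma,\qquad k\ge2.$$
For each $j$ there is a local prime $g_j$ of $Z$ such that $e(g_j)$ is the indicator of $I\setminus B_j$.

*The form $\mathsf M$ near $m_0$.* The relations supported in $I$ have the basis $u_j=1_{B_j}+1_{\{\nu\}}/(k-1)$. Extend it to a basis of $\mathcal R$. Then
$$\mathsf M_{m_0+y}=\begin{pmatrix}\sigma(y)C&Q(y)\\Q(y)^{\mathsf T}&\mathsf M'(y)\end{pmatrix},\qquad C=\mathrm{Id}-\frac{\mathbf 1\mathbf 1^{\mathsf T}}{k-1},\qquad C^{-1}=\mathrm{Id}-\mathbf 1\mathbf 1^{\mathsf T},$$
with $Q$ linear in $y$.

The matrix $\mathsf M'(0)$ is the analogous form for the restrictions of $B\setminus I$ to the face. It is invertible by the argument of lemma B.2. So the Schur complement is $\mathsf S(y)=\sigma(y)C+O(|y|^2)$. By lemma B.2, $\det\mathsf M$ is therefore $\sigma^k$ times a product of forms outside $I$.

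Let $E_j\subseteq V_{\mathbb C}$ be the subspace where all forms in $I\setminus B_j$ vanish. We claim that $\mathsf M$ has corank at least $k$ throughout $E_1$ or throughout $E_2$.

Otherwise choose $y_j\in E_j$ such that the corank at $m_0+y_j$ is less than $k$, for $j=1,2$. Choose $y_0$ with $\sigma(y_0)=1$, and put $y=z_1y_1+z_2y_2+\varepsilon y_0$. Write $\mathsf S=A(z_1,z_2)+\varepsilon\tilde C$ with $\tilde C$ analytic and $\tilde C(0)=C$.

At $\varepsilon=0$, row $j$ of $Q$ is a multiple of $z_j$ for $j\le2$, and is zero for $j>2$. So $A$ is supported in its upper $2\times2$ block, and $z_jz_l$ divides $A_{jl}$. By the choice of the $y_j$,
$$A_{11}(z_1,0)\not\equiv0,\qquad A_{22}(0,z_2)\not\equiv0.$$

Eliminate the indices $j>2$ by a second Schur complement. For $2\times2$ matrices we obtain
$$\det(A+\varepsilon C')=\varepsilon^2\cdot\text{unit},\qquad C'(0)=\begin{pmatrix}0&-1\\-1&0\end{pmatrix}.$$
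The coefficients of $\varepsilon^0$ and $\varepsilon^1$ give $A_{11}A_{22}=A_{12}^2$ and $A_{12}=o(|A_{11}|+|A_{22}|)$ as $(z_1,z_2)\to0$. Hence $|A_{11}|=|A_{22}|\ne0$ is impossible in a small complex ball.

In that ball, the complement of the common zeros of $A_{11}$ and $A_{22}$ is connected. But it contains points with $A_{22}=0$ on one axis and points with $A_{11}=0$ on the other. This contradiction proves the claim.

*A special prime.* Let $j$ be as in the claim. The hypersurface $g_j=0$ is mapped into $E_j$. Along it, $\mathsf M_{m(x)}$ has corank at least $k$, while its determinant has order exactly $k$. By the Smith normal form, $\mathsf M^{-1}$ has at most a simple pole there.

Put $\eta_b=D_\nu\log Z_b-\delta_{b\nu}$. Differentiating (4) gives $\sum_b\eta_bb=0$. For $u\in\mathcal R$, differentiating $\sum u_bZ_b=0$ gives $\mathsf M(u,\eta)=-u_\nu Z_\nu$.

Since $g_j\mid Z_\nu$, the vector $\eta$ is regular along $g_j=0$. So $D_\nu\log Z_\nu$ is regular there, which means that $g_j\mid D_\nu g_j$. Then $g_j$ is special, a contradiction.

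**Step 3. If no negative form vanishes at a point of $\Omega$, there is a terminal relation.**

The link at a vertex has only positive forms. These satisfy no non-negative relation, so there are no primes, and by the proof of lemma B.2 the forms are a lattice basis. Every facet is defined by a Horn form, since its link has one. Hence $\operatorname{conv}\Omega$ is a smooth polytope whose primitive facet forms are the positive Horn forms.

We use three published results.

- A birational polynomial with $d=2$ has a Newton polygon with at most four vertices (Graf von Bothmer *et al.* 2010, theorem 1).
- A simple polytope whose 2-faces have at most four vertices is combinatorially a product of simplices (Wiemeler 2015, proposition 4.5).
- The toric variety of a smooth combinatorial product of simplices arises from a projective space by iterated projectivization of sums of line bundles (Batyrev 1991, corollary 4.4; see also Curtis *et al.* 2026, theorem 1.2).

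They apply because the 2-faces are birational. Pull back a ratio of two homogeneous coordinates of the base projective space. This gives $v\in\Lambda$ with $n(v)=0$ on which exactly two facet forms are non-zero, say $b(v)=1$ and $b'(v)=-1$.

At a vertex with $b=0<b'$, one edge is parallel to $v$, and it ends on $b'=0$. By the case $d=1$, the Horn forms of this edge are multiples of $b$, $b'$ and $n$. Every positive form restricts to such a multiple.

A negative form that is non-zero on $v$ vanishes at neither endpoint, so its restriction is not such a multiple and cannot cancel. Hence no such form exists, and (4) reads $x^v=c^vZ_b/Z_{b'}$. This is a terminal relation. □

## C Proof of the factorization theorem

### C.1 Formula (2) and theorem 4.1

Let $T$ be a section which is a tower. For probability vectors $\theta=(\theta_a)$ on the factors, put
$$\rho_\theta=\frac1D\prod_a(\theta_a/\pi_a)^a.$$
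Under $\rho_\theta$ the factors are successively multinomial with probabilities $\theta$. So $\rho_\theta$ is a state in $\overline M(L)$, and $\rho_\theta(a)=\theta_a\rho_\theta(s_i)$ for $a\in f_i$.

Let $\Pi\tau\in T$. Put $\theta_a=\tau(a)/\tau(s_i)$ if $\tau(s_i)>0$, and $\theta_a=\pi_a$ otherwise. Then $\rho_\theta=\hat\rho$. By induction on $i$, we have $\hat\rho(a)=\tau(a)$ for every cell. Proposition 2.2 gives $\Pi\hat\rho\in T$, and therefore $\Pi\hat\rho=\Pi\tau$.

Now let $\rho$ be an element of $M(L)$, or any $\rho_\theta$ for any section. Then $\operatorname{tr}\tau\log\rho$ depends on $\tau$ only through $\Pi\tau$. For $\rho_\theta$, its value is $-\infty$ exactly when $\tau(a)>0$ for some cell with $\theta_a=0$.

Hence $\Pi\tau=\Pi\rho$ implies $K(\tau\Vert\rho)=S(\rho)-S(\tau)$. So $\rho$ is the unique entropy maximizer with its expectations.

It follows that every element of $M(L)$ is some $\rho_\theta$. The parameters $\theta$ and the unitaries with $uTu^*\subseteq L$ form compact sets, so the same holds for $\overline M(L)$. Thus $\Pi$ is injective on $\overline M(L)$, which proves (2).

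Finally, $K(\tau\Vert\rho)=K(\tau\Vert\hat\rho)+K(\hat\rho\Vert\rho)$ for all $\rho\in\overline M(L)$, and $K(\tau\Vert\hat\rho)$ is finite. This completes the proof of theorem 4.1. □

### C.2 Decomposable models are rational

Let $T$ be a tower section. Write the homogeneous version of (2) on $T$ as $m\mapsto\sum_ip_i(\lambda)c_i$, where $m=\sum_i\lambda_ic_i$. The $p_i$ are rational functions on $\Gamma$, because the cells have integer eigenvalues.

Choose a regular element of $T$ near $1$. For $m\in L$ close to it, (3) shows that the element of $\exp L$ projecting to $m$ is
$$\sum_ip_i(\lambda(m))\prod_{j\ne i}\frac{m-\lambda_j(m)}{\lambda_i(m)-\lambda_j(m)}. \tag{6}$$

The $\lambda_i(m)$ generate the splitting field of the characteristic polynomial of $m$ over the field of complex rational functions on $L$. A Galois automorphism permutes them and preserves their multiplicities. It also preserves their linear relations, and hence $\Gamma$.

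Such a permutation is induced by a unitary preserving $T$. It therefore commutes with the reconstruction map $p$. So (6) is Galois invariant, and hence rational in $m$. The identity extends to a dense open subset of the model by analyticity. □

### C.3 Rational models are decomposable

By proposition 2.1, there is a section $T$ spanned by operators with integer eigenvalues. Since the conjugates of $T$ cover $L$, we may assume that $T$ is not contained in the set where the rational reconstruction is undefined.

By proposition 2.2, $H\mapsto\Pi e^H$ maps $T$ into itself, and its image is open in $T$. So the commutative model $T$ is rational.

Let $\Omega\subset T^*$ consist of the joint eigenvalues of $T$, weighted by their multiplicities. Let $\Lambda$ be the lattice they generate, and let $n$ be evaluation at $1$. With $x^\omega=e^{\omega(H)}$ we have $Z=\operatorname{tr}e^H$. Every $x^\omega$ is a rational function of $m$, so $Z$ is birational. By theorem B.1, $T$ is a tower. □

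## D Structure of decomposable models

### D.1 Roots

Let $T$ be a section, let $H=\sum_i\lambda_ic_i$ be regular, and let $K\in L\cap T^\perp$. Differentiating (3) along $H+tK$ gives
$$\sum_{i\ne j}\frac{\gamma_i-\gamma_j}{\lambda_i-\lambda_j}\,c_iKc_j\in L\cap T^\perp,\qquad\gamma\in\Gamma.$$
Decomposing these commuting operators into joint eigenspaces, we obtain an orthogonal sum $L=T\oplus\bigoplus_\alpha L_\alpha$.

The **roots** $\alpha$ are unit vectors in $T$, taken up to sign. For $K\in L_\alpha$, we have $c_iKc_j=0$ unless the functional $\gamma_i-\gamma_j$ is a non-zero multiple of $\langle\alpha,\cdot\rangle$. So an element of $T$ commutes with $L_\alpha\ne0$ exactly when it is orthogonal to $\alpha$.

**Lemma D.1.** *The orthogonal reflection of $T$ in a root is induced by a unitary. It therefore preserves the joint eigenvalues and their multiplicities.*

*Proof.* Write $H=H_0+\varepsilon\alpha$ with $H_0\perp\alpha$, and take a unit vector $K\in L_\alpha$. Apply lemma A.1 to
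$$H(t)=H_0+\varepsilon(\alpha\cos t+K\sin t).$$
The unitaries $u_t$ fix $T\cap\alpha^\perp$. So $Y(t)$ has constant norm and constant component $H_0$ in $\alpha^\perp$. By continuity $Y(t)=H$. As $\varepsilon\ne0$, conjugation by $u_\pi$ sends $\alpha$ to $-\alpha$. □

**Lemma D.2.** *A tower has a perfect sequence with the following property. Every reflection preserving the joint eigenvalues and their multiplicities fixes all separators. It either exchanges two cells of one factor, or exchanges two two-cell factors with the same separator, and it fixes all other cells.*

*Proof.* We use the notation of appendix B and induction on $d$. Call $v\in\Lambda$ terminal if $n(v)=0$ and exactly two Horn forms are non-zero on it, with values $1$ and $-1$. The last step of a tower supplies such a vector.

Join the two forms belonging to each terminal vector. Adding terminal vectors shows that the resulting connected classes are complete graphs. Let $V_0$ be the span of the terminal vectors. It is identified with the direct sum, over the classes $f$, of the zero-sum vectors in $\mathbb R^f$. The sum $s_f$ of each class vanishes on $V_0$.

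By (4) and lemma B.4, given the image of the outcome in $V/V_0$, the classes are independent multinomials of sizes $s_f$. After rescaling the variables, the marginal on $V/V_0$ is the polynomial of the face on which all but one form of each class vanish. So it is a tower. Take for it the sequence given by induction, and append the classes as the last factors.

Let $r$ be a reflection as in the statement. It permutes the Horn forms and so preserves $V_0$.

Suppose its $(-1)$-eigenvector is not in $V_0$. Then $r$ fixes every terminal vector, hence every form in every class. It induces a reflection of the marginal, to which the induction hypothesis applies.

Otherwise $r$ acts trivially on $V/V_0$, so it fixes all earlier cells and all separators. On $V_0$, each transposition within a class contributes one dimension to the $(-1)$-eigenspace. An exchange of two classes of size $l$ contributes $l-1$. The total is one, which leaves the two stated possibilities. In the second, $r$ both fixes and exchanges the two separators, so they are equal. □

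### D.2 Proof of theorem 3.2

Take the sequence of lemma D.2. Group the two-cell factors by their separators, and let every other factor form its own block. Let $T_j$ be the span of the cells of block $j$.

By lemmas D.1 and D.2, each root is proportional to a difference of two cells of one block. It is orthogonal to all separators and to all cells of other blocks. This proves statements 1 and 2.

Let $L_j$ be the sum of $T_j$ and the root spaces of block $j$. Then $L=\mathbb R1+\sum_jL_j$.

Fix $j$. Let $W\subseteq T_j$ be the span of the roots of block $j$, and put $U=T\cap W^\perp$. Then $U$ contains the cells and roots of all other blocks. So the commutant of $U$ in $L$ is $U\oplus W'$, where $W'\subseteq L_j$ is the sum of $W$ and the root spaces of block $j$.

Given $X\in L_j$, apply lemma A.1 to the line from a regular element of $T$ to $X$. We obtain a unitary $u$ fixing $U$, with $X\in uTu^*\subseteq L$. The space $uWu^*$ commutes with $U$ and is orthogonal to it, so it lies in $W'$. Since $T_j=(T_j\cap U)\oplus W$ and $L_j=(T_j\cap U)\oplus W'$, we get
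$$X\in uT_ju^*\subseteq L_j.$$
Thus $T_j$ is a section of $L_j$.

Let $l\ne j$. The sum of the root spaces of block $l$ is the orthogonal complement in $L$ of the commutant of $T_l$. Since $u$ fixes $T_l$, this sum is the same for the sections $T$ and $uTu^*$. It therefore commutes with $uT_ju^*$, and so with $X$. As $T_l$ also commutes with $X$, statement 3 follows. □

### D.3 Proof of theorem 3.3

Assume statement 1. Sections are maximal commutative by proposition 2.2. Given $X\in L$, choose a section containing it.

The functionals $\gamma_i-\gamma_j$ take values in $\{0,\pm1\}$ on the cells. So two proportional ones agree up to sign. Hence $K\mapsto[X,[X,K]]$ acts as a scalar on each root space, and it preserves $L$.

By polarization, $P(X,Y;K)=[X,[Y,K]]+[Y,[X,K]]$ lies in $L$. The Jacobi identity gives
$$3[X,[Y,K]]=P(X,Y;K)-P(X,K;Y)\in L.$$

Conversely, assume statement 2 with maximal commutative subspace $T$. We use the standard conjugacy argument for symmetric spaces. The compact unitary group generated by $\exp[L,L]$ preserves $L$.

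Take $H\in T$ with distinct eigenvalues on the atoms. On the orbit of a given element of $L$, let $X$ maximize $\operatorname{tr}XH$. Differentiating in the direction $[X,H]$ gives $[X,H]=0$. So $X$ commutes with $T$, and $X\in T$ by maximality. Thus $T$ is a section. □

### D.4 Proof of corollary 3.1

Suppose a quantum variable $v$ lies in two generators $C$ and $C'$. Let $p$, $q$ and $e$ project onto the first basis vector of every variable in $C\setminus C'$, $C'\setminus C$ and $(C\cap C')\setminus\{v\}$, respectively. Let $X,Y$ be two Pauli matrices acting on the first two basis vectors of $v$.

The operator $e(pX+qY)\in L$ has eigenvalues $0,\pm1,\pm\sqrt2$. If $L$ is rational, this operator lies in a section whose space $\Gamma$ has an integer basis. That section also contains the part belonging to $\pm\sqrt2$, which is $epq(X+Y)$. But this is a product of non-scalar operators over all of $C\cup C'$, so it is not in $L$. Hence $L$ is not rational.

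Suppose next that no quantum variable is shared. The term of $H\in L$ belonging to a generator can be diagonalized by a unitary on its quantum variables, controlled by its classical variables. These unitaries commute and preserve $L$. So the ordinary hierarchical model $T$ is a section. By theorem 3.1 and proposition 2.2, $L$ is rational exactly when $T$ is a tower.

If the generating class is decomposable, $T$ is a tower by example 3.1.

Otherwise, the induced class on some set of variables is either a chordless cycle of length at least four, or consists of all proper subsets of a set of size $k\ge3$. Fixing the other variables and keeping two levels of each remaining one passes to a face. So does equating neighbours on a cycle, which shortens it to a triangle. We thus reach a face which is the $2^k$ table without its highest interaction, for some $k\ge3$.

The outcomes of this face satisfy only one affine relation, and it involves all $2^k\ge8$ of them. In a tower, the last step either gives a relation among at most four outcomes, or has a cell which is the indicator of a single outcome. Both are impossible here. So this face is not a tower, and by lemma B.1 and theorem B.1 neither is $T$. □
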